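# The Exact Price of a Linear Accuracy Constraint in Binary Crowd Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auctions for mobile crowd sensing, such as CENTURION, guarantee accuracy through one linear constraint per task: the scores of the hired workers must add up to a threshold. Such a constraint rejects some teams that are accurate enough. Its *price* is the largest factor by which the score of an accurate team falls short of the threshold. We determine the best possible price for binary tasks, independent workers with known symmetric error rates, and optimal aggregation. For error tolerance $\beta$, CENTURION's constraint has worst-case price at least $2\ln(1/\beta)$. We prove that the best worst-case price is **exactly 2 for every $\beta\in(0,1/2)$**. The lower bound allows scores tailored to the worker pool. The upper bound is attained by the squared probit of a worker's reliability, through a nonlinear extension of Szarek's inequality. If only teams that beat the tolerance by a fixed factor are counted, the best price tends to **exactly $4/3$** as $\beta\to0$.

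## I. Introduction

A mobile crowd sensing (MCS) platform buys noisy labels from workers and sells aggregated answers to requesters. To decide whom to hire, it must know which teams are accurate enough. The error probability of a team is a complicated function of its members, so auction designers replace it with a condition that fits into an integer program.

CENTURION, the multi-requester framework of Jin, Su and Nahrstedt [1], connects its aggregation rule to its double auction in this way. A task with error tolerance $\beta$ may be served by a team $S$ with reliabilities $\theta_i$ when

$$\sum_{i\in S}(2\theta_i-1)^2\ge 2\ln(1/\beta). \tag{1}$$

Social welfare is then maximized subject to one such inequality per task. However, (1) is only a sufficient condition. Welfare that is lost by imposing it cannot be recovered even by an exact solver.

We ask how much of this loss is due to the particular scores in (1), and how much is unavoidable for any linear constraint. Throughout, tasks are binary, and workers are independent with known symmetric error rates. Our contributions are as follows.

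- **A lower bound of 2.** For every $\beta\in(0,1/2)$ and $\varepsilon>0$, we construct a pool on which every linear constraint that guarantees accuracy gives some accurate team less than $1/2+\varepsilon$ of the threshold. For suitable costs, the integer program then has optimum zero, although almost half of the requester's value is attainable as welfare.
- **A matching constraint.** Let $\Phi$ be the standard normal distribution function. Under log-odds aggregation, the condition
$$\sum_{i\in S}\Phi^{-1}(\theta_i)^2\ge 2\,\Phi^{-1}(1-\beta)^2 \tag{2}$$
guarantees error at most $\beta$, and every accurate team reaches half of its threshold.
- **The effect of a margin.** Against teams with error at most $(1-\eta)\beta$, for any fixed $\eta\in(0,1)$, the best price tends to $4/3$ as $\beta\to0$.

Section II reviews earlier work and Section III sets up the model. Section IV proves the upper and lower bounds. Section V compares the constraints numerically, and Section VI concludes.

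## II. Related Work

Constraint (1) comes from Hoeffding's inequality and was used earlier for task assignment by Ho, Jabbari and Vaughan [2]. The optimal aggregation rule is the log-odds vote [3], whose error is estimated in [4]–[7]. In the notation of Section III, these estimates give

$$\tfrac12 e^{-C(S)-\|h\|_2}\le \mathrm{err}(S)\le\tfrac12e^{-C(S)}, \tag{3}$$

with the left side due in this form to Kontorovich and Avital [7]. The right side yields a linear constraint, but its price exceeds 2 for every $\beta$ and is unbounded as $\beta\to1/2$ (Section V). Work on total variation between product measures [8]–[10] determines $1-2\,\mathrm{err}(S)$ up to constant factors, which does not determine a small error probability. Dean et al. [11] show that minimum-cost querying under exact multi-class error constraints is NP-hard. We know of no earlier determination of the best price over all linear constraints.

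For a fixed pool, the best price is the *critical threshold value* [12] of the simple game whose winning coalitions are the accurate teams. For general simple games this value can be linear in the number of players. We show that for accuracy games its supremum is 2.

Our Theorem 1 reduces to Szarek's sharp Khintchine inequality [13] when all reliabilities tend to $1/2$. Its proof adapts Haagerup's combination of Fourier analysis and Hölder's inequality [14], and uses a single-crossing comparison in the spirit of Nazarov and Podkorytov [15]. The easy half of Theorem 1 is the standard comparison with a Gaussian experiment, as in Gaussian differential privacy [16]. The proof of Theorem 2 builds on the classical exponential change of measure.

## III. Preliminaries

### A. System Overview

We use the market of [1]. Requester $j$ has a binary task with value $v_j$ and error tolerance $\beta_j\in(0,1/2)$. Worker $i$ labels all tasks in a set $\Gamma_i$ at total cost $c_i\ge0$. Until Section IV-B we consider one task and omit $j$. Its *pool* is the finite set of workers who can label it, and a *team* is a subset of the pool.

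### B. Reliability Level Model

The true label is $l\in\{-1,+1\}$. Given either value of $l$, the workers' labels $L_i$ are independent, and $\Pr[L_i=l]=\theta_i$ is known.

We assume $\theta_i\in(1/2,1)$. This loses nothing: a label with $\theta_i<1/2$ can be negated, and workers with $\theta_i=1/2$ or $\theta_i=1$ can be given score 0 or 1, respectively. Write

$$h_i=\tfrac12\ln\frac{\theta_i}{1-\theta_i},\qquad z_i=\Phi^{-1}(\theta_i),\qquad C_i=\ln\cosh h_i .$$

Also put $C(S)=\sum_{i\in S}C_i$, $z_\beta=\Phi^{-1}(1-\beta)$ and $\Lambda=\ln(1/\beta)$. Note that $\tanh h_i=2\theta_i-1$.

Given $l$, a team $S$ reports the vector $y$ with probability $P_l(y)=\prod_{i\in S}e^{lh_iy_i}/(2\cosh h_i)$. The *log-odds vote* outputs the sign of $\sum_{i\in S}h_iL_i$ and breaks ties with a fair coin. For either value of $l$, its error probability is

$$\mathrm{err}(S)=\tfrac12\sum_y\min\{P_{+1}(y),P_{-1}(y)\}=\tfrac12e^{-C(S)}\,\mathbb E\,e^{-|\sum_{i\in S}h_i\xi_i|}, \tag{4}$$

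where the $\xi_i$ are independent uniform signs. By the middle expression, every aggregation rule errs with probability at least $\mathrm{err}(S)$ for one of the two values of $l$. In particular, adding workers cannot increase $\mathrm{err}$.

**Definition 1 (Accurate Team).** A team $S$ is *$\beta$-accurate* if $\mathrm{err}(S)\le\beta$.

### C. Constraint Model

**Definition 2 (Sound Linear Constraint).** A *linear constraint* gives each worker a score $s_i\ge0$ and accepts $S$ when $s(S)=\sum_{i\in S}s_i\ge1$. It is *$\beta$-sound* if every accepted team is $\beta$-accurate.

A constraint that guarantees error at most $\beta$ under any other aggregation rule is also $\beta$-sound. Scores may depend on $\beta$, on the whole pool, and on the workers' identities.

**Definition 3 (Price).** The *price at margin* $\eta\in[0,1)$ is the least $\alpha\in[1,\infty]$ such that every team with $\mathrm{err}(S)\le(1-\eta)\beta$ has $s(S)\ge1/\alpha$. If no margin is mentioned, $\eta=0$.

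### D. Design Objectives

We want to determine

$$\alpha^*(\beta,\eta)=\sup_{\text{pools}}\ \inf_{\beta\text{-sound constraints}}\ (\text{price at margin }\eta),$$

and to attain it with scores that depend only on $\theta_i$ and $\beta$.

## IV. Design Details

### A. Data Aggregation Mechanism

#### 1) Proposed Scores

We aggregate by the log-odds vote and consider two scores:

$$s_i^{\rm P}=\frac{z_i^2}{2z_\beta^2},\qquad\qquad s_i^{\rm C}=\begin{cases}1,&1-\theta_i\le\beta,\\ C_i/\Lambda,&\text{otherwise.}\end{cases}$$

The *probit score* $s^{\rm P}$ gives constraint (2). The *Chernoff score* $s^{\rm C}$ is the familiar one suggested by (3), modified to accept any worker who is accurate alone.

#### 2) Analysis

Let $T$ be a standard Cauchy variable. It has density $1/(\pi(1+t^2))$ and satisfies $\mathbb E e^{\mathrm ixT}=e^{-|x|}$. The following lemma is proved in the Appendix.

**Lemma 1.** *For every worker $i$ and every real $p\ge2$,*

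$$\mathbb E\left|\frac{\cos(h_iT)}{\cosh h_i}\right|^p\le2\,\Phi\big(-z_i\sqrt{p/2}\big).$$

**Theorem 1.** *Every team $S$ satisfies*

$$\Phi(-Z)\le\mathrm{err}(S)\le\Phi(-Z/\sqrt2),\qquad\text{where } Z=\Big(\sum_{i\in S}z_i^2\Big)^{1/2}.$$

*The left inequality is an equality for one worker, and the right one for two equally reliable workers.*

*Proof.* The empty team is trivial, so let $S\ne\emptyset$.

For the left inequality, let $G$ be a standard Gaussian vector and $z=(z_i)_{i\in S}$. The coordinate signs of $lz+G$ have the same law as the workers' labels. Hence any rule based on the labels is a test between $N(z,I)$ and $N(-z,I)$. The least average error of such a test is $\Phi(-Z)$.

For the right inequality, suppose first that some $z_i^2\ge Z^2/2$. Then

$$\mathrm{err}(S)\le\mathrm{err}(\{i\})=\Phi(-z_i)\le\Phi(-Z/\sqrt2).$$

Otherwise the numbers $p_i=Z^2/z_i^2$ exceed 2 and satisfy $\sum_i1/p_i=1$. Substitute $e^{-|x|}=\mathbb Ee^{\mathrm ixT}$ into (4) and average over the signs. Hölder's inequality and Lemma 1 then give

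$$2\,\mathrm{err}(S)=\mathbb E\prod_{i\in S}\frac{\cos(h_iT)}{\cosh h_i}\le\prod_{i\in S}\Big(2\Phi\big(-z_i\sqrt{p_i/2}\big)\Big)^{1/p_i}=2\Phi(-Z/\sqrt2).$$

Finally, one worker of reliability $\theta$ has error $1-\theta$. Two such workers have error

$$(1-\theta)^2+\theta(1-\theta)=1-\theta. \tag{5}$$

These are the two equality cases. ∎

**Corollary 1.** *For every $\beta\in(0,1/2)$ and every pool, the probit score is $\beta$-sound and has price at most 2.*

*Proof.* If $s^{\rm P}(S)\ge1$, then $Z/\sqrt2\ge z_\beta$, so $\mathrm{err}(S)\le\beta$. If $\mathrm{err}(S)\le\beta$, then $Z\ge z_\beta$, so $s^{\rm P}(S)\ge1/2$. ∎

The next theorem says that a team either is hardly better than its best member, or has error exponent at most about $\frac43C(S)$.

**Theorem 2.** *Let $S$ be a nonempty team with highest reliability $\theta_{\max}$, and let $D\ge\max\{1,C(S)\}$. Then*

$$\mathrm{err}(S)\ge\min\Big\{(1-2D^{-1/3})(1-\theta_{\max}),\ \exp\big(-\tfrac43D-5D^{2/3}\big)\Big\}.$$

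*Proof.* Write $C=C(S)$ and $\delta=D^{-1/3}\le1$. Let worker 1 be the most reliable. For $\lambda\in[\delta,1]$, define $u_i(\lambda)=h_i\tanh(\lambda h_i)$.

Concavity of $\tanh$ on $[0,\infty)$ gives $\ln\cosh x\ge\frac x2\tanh x$ and $x\,\mathrm{sech}^2x\le\tanh x$. Therefore

$$\ln\cosh(\lambda h_i)\ge\tfrac\lambda2u_i(\lambda),\qquad h_i^2\,\mathrm{sech}^2(\lambda h_i)\le u_i(\lambda)/\lambda. \tag{6}$$

The function $\lambda\mapsto\ln\cosh(\lambda h_i)$ is convex with derivative $u_i(\lambda)$, so $C_i\ge\ln\cosh(\lambda h_i)+(1-\lambda)u_i(\lambda)$. Together with (6), this yields

$$C_i\ge(1-\tfrac\lambda2)u_i(\lambda),\qquad\text{and hence}\qquad u_i(\lambda)\le(1+\lambda)C_i\le2C_i. \tag{7}$$

*Change of measure.* Choose any $\lambda_i\in[\delta,1]$ and signs $\sigma_i$. Let $\nu$ be the law of independent signs $\xi_i$ with means $\sigma_i\tanh(\lambda_ih_i)$. By (6), its relative entropy with respect to the uniform law is

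$$\mathrm{KL}=\sum_i\big(\lambda_iu_i(\lambda_i)-\ln\cosh(\lambda_ih_i)\big)\le\tfrac12\sum_i\lambda_iu_i(\lambda_i).$$

Under $\nu$, the sum $X=\sum_ih_i\xi_i$ has mean $\sum_i\sigma_iu_i(\lambda_i)$. By (6) and (7), its variance is at most $2C/\delta\le2D^{4/3}$. By Jensen's inequality, the expectation in (4) is at least $\exp(-\mathrm{KL}-\mathbb E_\nu|X|)$. Thus

$$-\ln\mathrm{err}(S)\le\ln2+C+J+\sqrt2\,D^{2/3},$$

where

$$J=\tfrac12\sum_i\lambda_iu_i(\lambda_i)+\Big|\sum_i\sigma_iu_i(\lambda_i)\Big|.$$

We have $\delta C\le D^{2/3}$ and $\ln2+\frac43+1+\sqrt2<5$. So $\mathrm{err}(S)$ is at least the second term of the minimum whenever we can arrange

$$J\le\delta C+\tfrac13(1+\delta)C+D^{2/3}. \tag{8}$$

Put $u=u_1(\delta)$ and $m(\lambda)=\sum_{i\ne1}u_i(\lambda)$.

*Case 1: $u\le m(\delta)$.* Take all $\lambda_i=\delta$ and let $U=\sum_iu_i(\delta)$. The largest term is $u\le U/2$. Some subset of the terms has sum in $[U/3,2U/3]$: take $u$ alone if $u\ge U/3$, and otherwise add terms until the sum first reaches $U/3$. Give this subset one sign and its complement the other. Then $J\le\delta U/2+U/3$, and (8) follows from (7).

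*Case 2: $u>m(\delta)$.* Let $\lambda$ be the largest number in $[\delta,1]$ with $m(\lambda)\le u$, and write $m=m(\lambda)$. By (7),

$$C\ge(1-\tfrac\delta2)u+\tfrac12m\ge\tfrac32m-\delta C,$$

so $m/2\le(1+\delta)C/3$. Take $(\lambda_1,\sigma_1)=(\delta,-1)$, and $(\lambda_i,\sigma_i)=(\lambda,+1)$ for $i\ne1$. Then

$$J\le\tfrac\delta2u+\tfrac12m+(u-m)\le\delta C+\tfrac13(1+\delta)C+(u-m).$$

This proves (8) if $u-m\le D^{2/3}$.

Suppose instead that $u-m>D^{2/3}$. Then $\lambda=1$ by continuity. Given $l=+1$, the sum $Y=\sum_{i\ne1}h_iL_i$ has mean $m$, and its variance is at most $m\le2D$ by (6) and (7). Since $h_1\ge u>m+D^{2/3}$, Chebyshev's inequality gives $\Pr[Y\ge h_1]\le2\delta$. The vote is wrong whenever worker 1 errs and $Y<h_1$. These two events are independent, so $\mathrm{err}(S)\ge(1-2\delta)(1-\theta_{\max})$. ∎

The coefficient $4/3$ cannot be lowered. Three workers of reliability $\theta\to1$ have error $(3+o(1))(1-\theta)^2$, while $C(S)=\frac32\ln\frac1{1-\theta}+O(1)$. On this example, (3) gives only the coefficient $1+1/\sqrt3$.

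**Corollary 2.** *The Chernoff score is $\beta$-sound. Fix $\eta\in(0,1)$ and $\varepsilon\in(0,1/2)$. For all sufficiently small $\beta$, the following hold in every pool.*

*(a) Every team with $\mathrm{err}(S)\le(1-\eta)\beta$ has $s^{\rm C}(S)\ge3/4-\varepsilon$.*

*(b) Every team with $\mathrm{err}(S)\le\beta^{4/3+\varepsilon}$ is accepted.*

*Proof.* An accepted team either contains a worker who is accurate alone, or has $\mathrm{err}(S)\le e^{-C(S)}\le\beta$ by (4).

Now let $S$ be nonempty with $s^{\rm C}(S)<\gamma$, where $\gamma\in(0,1]$ is fixed. Then $1-\theta_{\max}>\beta$ and $C(S)<\gamma\Lambda$. Theorem 2 with $D=\gamma\Lambda$ gives

$$\mathrm{err}(S)\ge\min\big\{(1-o(1))\beta,\ \beta^{4\gamma/3+o(1)}\big\}$$

as $\beta\to0$, uniformly in $S$. Taking $\gamma=3/4-\varepsilon$ proves (a), and taking $\gamma=1$ proves (b). ∎

### B. Incentive Mechanism

#### 1) Mathematical Formulation

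Given scores $s_{i,j}$, the winner selection problem at truthful bids is

$$\begin{aligned}\mathrm{SWM}(s):\quad\max\ &\sum_jv_jy_j-\sum_ic_ix_i\\ \text{s.t. }&\sum_{i:\,j\in\Gamma_i}s_{i,j}x_i\ge y_j\quad\text{for all }j,\\ &x_i,y_j\in\{0,1\}.\end{aligned}$$

The MELON-SWM problem of [1] is the case $s_{i,j}=(2\theta_{i,j}-1)^2/(2\ln(1/\beta_j))$. As there, the scores do not depend on the bids. Our results concern the optimum of this program. We make no claim about the complexity of computing it.

#### 2) Lower Bound Proof

Both lower bounds use the same kind of pool. By (5), a second expert does not improve on the first, which forces experts to have low scores. A few weak workers do improve on an expert, and add little score.

Fix $\beta\in(0,1/2)$, $V\in(0,z_\beta^2)$, $\beta'\in(\beta,1/2)$ and integers $t,n\ge1$. The pool consists of

- $t+1$ *experts*, each with error probability $\beta'$, and
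- $tn$ *novices*, each with $h_i=\sqrt{V/n}$.

Fix $\rho\in(0,1]$ and condition on $l=+1$. The sum $\sum h_iL_i$ over $\lfloor\rho n\rfloor$ novices has mean and variance tending to $\rho V$, and its summands tend to zero uniformly. By the central limit theorem,

$$\sum h_iL_i\ \Longrightarrow\ N(\rho V,\rho V)\qquad(n\to\infty). \tag{9}$$

**Lemma 2.** *Let $n$ be sufficiently large in terms of $\beta$ and $V$, and let $1\le k\le n$. For every $\beta$-sound constraint on this pool, there are $t$ disjoint teams, each consisting of one expert and $k$ novices, whose scores are below $1/2+k/n$.*

*Proof.* By (5), any two experts have error $\beta'>\beta$, so their scores sum to less than 1. Hence at least $t$ experts have score below $1/2$.

By (9) with $\rho=1$, the error of $n$ novices tends to $\Phi(-\sqrt V)>\beta$. So for large $n$, any $n$ novices have total score below 1. Divide the novices into $t$ groups of size $n$. In each group, the $k$ lowest scores sum to less than $k/n$. Join these $k$ novices to one of the $t$ experts, using a different expert for each group. ∎

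**Theorem 3.** *For every $\beta\in(0,1/2)$, we have $\alpha^*(\beta,0)=2$.*

*Proof.* Corollary 1 gives the upper bound. For the lower bound, fix $\varepsilon\in(0,1)$ and set

$$V=z_\beta^2/2,\qquad H=\tfrac12\ln\frac{1-\beta}{\beta},\qquad k=\big\lfloor H\sqrt{n/V}\big\rfloor+1 .$$

Since $k=O(\sqrt n)$, we can fix $n$ so large that Lemma 2 applies and $k/n\le\varepsilon$.

Consider $k$ novices together with one worker whose error is exactly $\beta$, and whose weight is therefore $H$. The rule that copies this worker has error $\beta$. The novices have total weight $k\sqrt{V/n}>H$. So when all of them contradict her, which happens with positive probability, her answer is strictly the less likely one. Copying her is thus not optimal, and this team has error strictly below $\beta$.

By (4), the error is continuous in the reliabilities. We can therefore choose $\beta'>\beta$ so close to $\beta$ that one expert and $k$ novices are still $\beta$-accurate. By Lemma 2, every sound constraint gives such a team a score below $1/2+\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎

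The teams in this proof meet the tolerance narrowly. The next theorem determines how much of the loss remains when they must meet it with a fixed margin.

**Theorem 4.** *For every fixed $\eta\in(0,1)$, we have $\lim_{\beta\to0}\alpha^*(\beta,\eta)=4/3$.*

*Proof.* Corollary 2(a) gives the upper bound. For the lower bound, fix $\varepsilon\in(0,1/2)$ and set

$$V=(2-\varepsilon)\Lambda,\qquad\beta'=2\beta,\qquad\rho=\tfrac14+\varepsilon,\qquad k=\lfloor\rho n\rfloor.$$

Since $z_\beta^2/\Lambda\to2$ as $\beta\to0$, these parameters are admissible for small $\beta$. An expert has weight $H=\frac12\ln\frac{1-2\beta}{2\beta}\le\Lambda/2$. The number $a=\rho V$ satisfies $(\frac12+\varepsilon)\Lambda\le a\le2\Lambda$.

Condition on whether the expert is correct. By (9), as $n\to\infty$ the error of one expert and $k$ novices tends to

$$2\beta\,\Phi\Big(-\frac{a-H}{\sqrt a}\Big)+(1-2\beta)\,\Phi\Big(-\frac{a+H}{\sqrt a}\Big).$$

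We use $\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$, together with $(a+H)^2=(a-H)^2+4aH$ and $(1-2\beta)e^{-2H}=2\beta$. The limit is then at most

$$4\beta\exp\Big(-\frac{(a-H)^2}{2a}\Big)\le4\beta^{1+\varepsilon^2/4}.$$

For every sufficiently small $\beta$, this is strictly below $(1-\eta)\beta$. Fix such a $\beta$ and take $n$ large. For every sound constraint, Lemma 2 then gives a team with error at most $(1-\eta)\beta$ and score below $3/4+\varepsilon$. Hence $\liminf_{\beta\to0}\alpha^*(\beta,\eta)\ge1/(3/4+\varepsilon)$, and we let $\varepsilon\to0$. ∎

#### 3) Analysis of Social Welfare

A worker set *serves* a requester set $R$ if, for each $j\in R$, its members who label task $j$ form a $\beta_j$-accurate team. Write $v(R)=\sum_{j\in R}v_j$.

**Theorem 5.**

*(a) Suppose that each of two disjoint worker sets serves $R$ at cost at most $B$. Then the optimum of $\mathrm{SWM}(s^{\rm P})$ is at least $v(R)-2B$.*

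*(b) For every $\beta\in(0,1/2)$, $\varepsilon\in(0,1/2)$ and $t\ge1$, there is a pool for one requester of value 1 with the following property. For every $\beta$-sound $s$, there are costs under which each of $t$ disjoint teams serves the requester at cost below $1/2+\varepsilon$, while $\mathrm{SWM}(s)$ has optimum 0. In particular, no sound bid-independent scores improve the factor 2 in (a).*

*(c) Fix $\varepsilon\in(0,1/2)$, and let all $\beta_j$ be sufficiently small in terms of $\varepsilon$. Then the optimum of $\mathrm{SWM}(s^{\rm C})$ is at least the welfare of every outcome in which each served task $j$ has error at most $\beta_j^{4/3+\varepsilon}$.*

*Proof.* (a) By Corollary 1, each of the two sets has score at least $1/2$ on every task in $R$. Hiring their union and serving $R$ is therefore feasible, and costs at most $2B$.

(b) Take the pool from the proof of Theorem 3 and set $c_i=s_i$. Lemma 2 supplies the $t$ teams. Every accepted team costs at least 1, so no feasible solution has positive welfare.

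(c) By Corollary 2(b), every such outcome is feasible. ∎

## V. Performance Evaluation

We compare the probit score with two baselines: constraint (1), and the constraint $C(S)\ge\ln\frac1{2\beta}$ obtained from (3). The comparison uses closed forms and no simulation.

A single worker with error $\beta$ is an accurate team. Her score shows that the worst-case prices of the two baselines are at least

$$\frac{2\ln(1/\beta)}{(1-2\beta)^2}\qquad\text{and}\qquad\frac{2\ln(2\beta)}{\ln\big(4\beta(1-\beta)\big)},$$

respectively. The first is unbounded as $\beta\to0$. The second always exceeds 2 and is unbounded as $\beta\to1/2$. Table I lists some values. The simulations in [1] use $\beta\in[0.05,0.1]$.

**Table I. Worst-case price**

| Constraint | $\beta=0.1$ | $\beta=0.05$ | $\beta=0.01$ |
|---|---|---|---|
| CENTURION, (1) | ≥ 7.19 | ≥ 7.39 | ≥ 9.59 |
| From (3) | ≥ 3.15 | ≥ 2.77 | ≥ 2.42 |
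| Probit, (2) | 2 | 2 | 2 |
| Any sound linear constraint | ≥ 2 | ≥ 2 | ≥ 2 |

The gain is not confined to worst-case teams. Since $2\theta_i-1\le\sqrt{2/\pi}\,z_i$, every worker's probit score is at least $\pi\Lambda/(2z_\beta^2)$ times her normalized score in (1). At $\beta=0.05$ this factor exceeds $1.7$.

## VI. Conclusion

For binary tasks and independent workers with known symmetric error rates, the worst-case price of CENTURION's accuracy constraint can be reduced from at least $2\ln(1/\beta)$ to 2, and no single linear constraint does better. With any fixed relative margin, the best price tends to $4/3$ as $\beta\to0$. We leave open the best exponent in Theorem 5(c), and the corresponding prices for asymmetric workers, multi-class tasks, and a bounded number of constraints per task.

## Appendix: Proof of Lemma 1

Omit the index $i$. Put $r=p/2\ge1$ and $\mu=\tanh h=2\Phi(z)-1$. For $x\ge0$, define

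$$f(x)=\frac{1-\mu^2}{1+\mu^2x},\qquad g(x)=e^{-z^2(1+x)/2}.$$

We show that the two sides of the lemma are $\mathbb Ef(T^2)^r$ and $\mathbb Eg(T^2)^r$, and then compare them.

*The left side.* We use a classical invariance of the Cauchy law (see [17]). For an integer $k\ge0$, the function $\zeta\mapsto\big(\frac{1+\mathrm i\mu\zeta}{1-\mathrm i\mu\zeta}\big)^k$ is bounded and analytic on the closed upper half-plane. Poisson's formula at $\zeta=\mathrm i$ gives

$$\mathbb E\Big(\frac{1+\mathrm i\mu T}{1-\mathrm i\mu T}\Big)^k=\Big(\frac{1-\mu}{1+\mu}\Big)^k=e^{-2kh}=\mathbb E\big(e^{2\mathrm ihT}\big)^k.$$

The variables $\frac{1+\mathrm i\mu T}{1-\mathrm i\mu T}$ and $e^{2\mathrm ihT}$ lie on the unit circle and have the same moments, so they have the same law. Applying $w\mapsto(1+\mathrm{Re}\,w)/2$ shows that $\cos^2(hT)$ has the law of $1/(1+\mu^2T^2)$. Since $1/\cosh^2h=1-\mu^2$, the left side of the lemma equals $\mathbb Ef(T^2)^r$.

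*The right side.* Craig's formula [18] can be written as

$$\mathbb Ee^{-a^2(1+T^2)/2}=2\Phi(-a)\qquad(a\ge0).$$

Indeed, both sides are continuous, equal 1 at $a=0$, and have derivative $-\sqrt{2/\pi}\,e^{-a^2/2}$ for $a>0$. Hence $\mathbb Eg(T^2)^r=2\Phi(-z\sqrt r)$.

*Equal means.* Taking $r=1$ in these two identities gives

$$\mathbb Ef(T^2)=\frac{\mathbb E\cos^2(hT)}{\cosh^2h}=\frac{1+e^{-2h}}{2\cosh^2h}=1-\mu=2\Phi(-z)=\mathbb Eg(T^2).$$

*Single crossing.* The square $[-z,z]^2$ has standard Gaussian measure $\mu^2$. It contains the disc of radius $z$, which has measure $1-e^{-z^2/2}$. Hence $f(0)=1-\mu^2\le e^{-z^2/2}=g(0)$. The function

$$\ln f(x)-\ln g(x)=\ln(1-\mu^2)-\ln(1+\mu^2x)+\tfrac12z^2(1+x)$$

is convex, is nonpositive at 0, and tends to infinity. So there is $x_0\ge0$ such that $f\le g$ on $[0,x_0]$ and $f>g$ on $(x_0,\infty)$.

*Comparison.* For every $x\ge0$,

$$g(x)^r-f(x)^r\ge rf(x)^{r-1}\big(g(x)-f(x)\big)\ge rf(x_0)^{r-1}\big(g(x)-f(x)\big).$$

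The first inequality is convexity of the $r$-th power. The second holds on both sides of $x_0$ because $f$ is decreasing. Substitute $x=T^2$ and take expectations. The last expression has mean zero, so $\mathbb Ef(T^2)^r\le\mathbb Eg(T^2)^r$. ∎
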